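# A SHORT CONVERGENCE PROOF FOR THE APPROXIMATION OF PLANE CONTACT PROBLEMS WITH A GIVEN FRICTION

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

The equilibrium of an elastic body resting on a rigid support with a given friction is described by a non-differentiable minimization problem. A Lagrange multiplier, representing the friction force, turns it into a smooth saddle-point problem. For polygonal bodies with finitely many changes of the boundary condition, Haslinger and Tvrdý [8, Theorem 4.1] showed that the multipliers obtained with linear finite elements converge weakly, with no regularity assumed of the solution. This note gives a simpler, self-contained proof of that theorem and of the results on which it rests.

The real difficulty is to approximate an arbitrary admissible displacement by admissible finite element fields. In [8] this step is quoted from the literature. Convergence results of this kind go back to Hlaváček and Lovíšek [10], [11]; see also [9] and [7], and [3], [4] for the corresponding linear density problem. The argument of [9]–[11], as we recall it, localizes by a partition of unity and uses separate constructions for the various kinds of sides, vertices and junction points.

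Here this step consists of two formulas, (2.2) and (2.3), which treat all boundary conditions and all corners alike. The convergence of the multipliers then follows from one linear identity, (4.1), without extracting subsequences or passing to the limit in inequalities. The assumption of [8] that the contact zone is separated from the other constrained parts of the boundary is not needed.

## 1. FORMULATION OF THE PROBLEM

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz polygon whose boundary is divided into disjoint parts $\Gamma_u,\Gamma_\tau,\Gamma_0,\Gamma_K$. The body is clamped on $\Gamma_u$, loaded on $\Gamma_\tau$, slides along $\Gamma_0$ and is unilaterally supported on $\Gamma_K$. As in [8], the parts meet in finitely many points and the clamped part is non-trivial. Precisely, we assume throughout:

**(H)** There is a finite set $S\subset\partial\Omega$, containing the vertices, such that each of the open segments $E_1,\dots,E_N$ forming $\partial\Omega\setminus S$ lies in one of the four parts. At least one of them lies in $\Gamma_u$.

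Let $n$ be the outward unit normal, $t=(-n_2,n_1)$, $v_n=v\cdot n$ and $v_t=v\cdot t$. Put
$$V=\{v\in (H^1(\Omega))^2\mid v=0\text{ on }\Gamma_u,\ v_n=0\text{ on }\Gamma_0\},\qquad K=\{v\in V\mid v_n\le0\text{ on }\Gamma_K\},$$
$$a(u,v)=\int_\Omega c_{ijkl}\,e_{ij}(u)e_{kl}(v)\,dx,\qquad L(v)=\int_\Omega F\cdot v\,dx+\int_{\Gamma_\tau}P\cdot v\,ds,$$
$$j(v)=\int_{\Gamma_K}g|v_t|\,ds,\qquad \mathcal J(v)=\tfrac12a(v,v)-L(v)+j(v).$$
Here $e(v)$ is the symmetric gradient, and repeated indices in $a$ are summed. The coefficients $c_{ijkl}=c_{jikl}=c_{klij}\in L^\infty(\Omega)$ are uniformly positive definite on symmetric matrices. The data satisfy $F\in(L^2(\Omega))^2$, $P\in (L^2(\Gamma_\tau))^2$ and $0\le g\in L^\infty(\Gamma_K)$. By Korn's inequality, $\|v\|=a(v,v)^{1/2}$ is equivalent on $V$ to the $H^1$-norm.

**Definition 1.1.** The solution of the contact problem is the field $u\in K$ with
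$$(\mathcal P)\qquad \mathcal J(u)=\min_K\mathcal J .$$

The definition is justified by the following classical lemma.

**Lemma 1.1.** *On every non-empty closed convex set $M\subset V$ the functional $\mathcal J$ has exactly one minimizer $w$, and*
$$\|v-w\|^2\le4\big(\mathcal J(v)-\mathcal J(w)\big)\qquad\forall v\in M.\tag{1.1}$$

*Proof.* The functional $\mathcal J$ is continuous and bounded below. For $v,w\in M$, the parallelogram law and the convexity of $j$ give
$$\inf_M\mathcal J\le\mathcal J\big(\tfrac12(v+w)\big)\le\tfrac12\mathcal J(v)+\tfrac12\mathcal J(w)-\tfrac18\|v-w\|^2 .$$
Thus a minimizing sequence is Cauchy. Taking its limit for $w$, we obtain (1.1), and hence uniqueness. ∎

We shall use the following textbook properties of Sobolev functions. Boundary values always mean traces.

**(A)** Every function in $H^1(\Omega)$ extends to a function in $H^1(\mathbb R^2)$. The trace map $H^1(\Omega)\to L^2(\partial\Omega)$ is continuous, and its kernel is the closure $H_0^1(\Omega)$ of $C_0^\infty(\Omega)$.

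**(B)** Composition with a Lipschitz map vanishing at $0$ preserves $H^1$ and commutes with the trace. For scalar $f\in H^1(\Omega)$ one has $\nabla f^+=\mathbf 1_{\{f>0\}}\nabla f$. The product of two functions in $H^1(\Omega)$ belongs to $W^{1,1}(\Omega)$ and obeys the Leibniz rule, and its trace is the product of the traces.

## 2. FINITE ELEMENT APPROXIMATION OF $(\mathcal P)$

Let $\{\tau_h\}$, $h\to0_+$, be a regular family of triangulations of $\overline\Omega$, with the end points of $\Gamma_K$ among the nodes. As in [8], let $K_h$ consist of the continuous piecewise linear fields $v\in V$ such that $v_n\le0$ at the nodes on $\overline\Gamma_K$. At a vertex of $\Omega$ this is required for both adjacent normals. Then $K_h$ is a closed convex cone contained in $K$.

**Definition 2.1.** The approximate solution is the field $u_h\in K_h$ with
$$(\mathcal P_h)\qquad \mathcal J(u_h)=\min_{K_h}\mathcal J .$$

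We first put all the boundary conditions in one form. Let $n^r,t^r$ be the constant vectors $n,t$ on $E_r$, and define a closed convex cone $C_r\subset\mathbb R^2$ by
$$C_r=\{0\},\qquad \mathbb R^2,\qquad \{\xi\mid\xi\cdot n^r=0\},\qquad \{\xi\mid \xi\cdot n^r\le0\}$$
for $E_r\subset\Gamma_u,\ \Gamma_\tau,\ \Gamma_0,\ \Gamma_K$, respectively. Then
$$K=\{v\in(H^1(\Omega))^2\mid v\in C_r\text{ a.e. on }E_r,\ r=1,\dots,N\}.\tag{2.1}$$
Let $\mathcal D$ be the set of those fields in $K$ which are restrictions of $C^\infty$ fields on $\mathbb R^2$ and vanish near $S$.

**Lemma 2.1.** *Under (H), the set $\mathcal D$ is dense in $K$.*

*Proof.* Let $v\in K$.

(i) *We may assume that $v$ vanishes near $S$.* With $R=\mathrm e\cdot\operatorname{diam}\Omega$, put
$$\psi(x)=\sum_{p\in S}\log\log\frac R{|x-p|}.$$
This function is non-negative in $\Omega$ and tends to $+\infty$ at $S$. It belongs to $H^1(\Omega)$, because $\int_0^{R/\mathrm e}s^{-1}\log^{-2}(R/s)\,ds<\infty$. For $\varepsilon>0$ set
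$$v_\varepsilon=(1-\varepsilon m)^+\,v,\qquad\text{where } m=|v|+\psi\in H^1(\Omega).\tag{2.2}$$
Then $v_\varepsilon$ vanishes near $S$, $|v_\varepsilon|\le|v|$, and by (B)
$$\nabla v_\varepsilon=(1-\varepsilon m)^+\nabla v-\mathbf 1_{\{\varepsilon m<1\}}\,\varepsilon v\otimes\nabla m .$$
Where $\varepsilon m<1$ we have $\varepsilon|v|<1$, so $|\nabla v_\varepsilon|\le|\nabla v|+|\nabla m|$. Also $v_\varepsilon\to v$ and $\nabla v_\varepsilon\to\nabla v$ a.e. as $\varepsilon\to0$. By dominated convergence, $v_\varepsilon\to v$ in $(H^1(\Omega))^2$. Finally, the trace of $v_\varepsilon$ is pointwise a non-negative multiple of the trace of $v$, so $v_\varepsilon\in K$ by (2.1).

(ii) *We project onto the cones and then mollify.* Let $v=0$ in $\Omega\cap U$, where $U\supset S$ is open, and extend $v$ to $(H^1(\mathbb R^2))^2$. The sets $E_r\setminus U$ and $\partial\Omega\setminus E_r$ are compact and disjoint. Choose $0\le\chi_r\in C_0^\infty(\mathbb R^2)$ equal to $1$ on the first and to $0$ near the second.

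Let $\pi_r$ be the nearest-point projection of $\mathbb R^2$ onto $C_r$. It is Lipschitz and fixes $0$, so $\pi_r(v)\in(H^1(\mathbb R^2))^2$. On each $E_r$ we have $\pi_r(v)=v$, and therefore the field
$$z=v-\sum_{r=1}^N\chi_r\,\pi_r(v)$$
has there the trace $(1-\chi_r)v=0$. By (A), $z$ is the $H^1$-limit of fields $z_k\in(C_0^\infty(\Omega))^2$. With standard non-negative mollifiers $\rho_k$, it follows that
$$v_k=z_k+\sum_{r=1}^N\chi_r\,\big(\rho_k*\pi_r(v)\big)\ \longrightarrow\ v\quad\text{in }(H^1(\Omega))^2.\tag{2.3}$$
The field $v_k$ is smooth and vanishes near $S$. On $E_r$ it equals $\chi_r\,(\rho_k*\pi_r(v))$. This is a non-negative multiple of an average of vectors from $C_r$, and so lies in $C_r$. Hence $v_k\in\mathcal D$. ∎

*Remark 2.1.* Both steps adapt known devices. Step (i) exploits the classical fact that points of the plane have zero capacity; see [1] for a recent use of this principle in elasticity. Including $|v|$ in $m$ makes a preliminary truncation unnecessary. Step (ii) is a vector version of the splitting $v=v^+-v^-$ with $v^-\in H_0^1(\Omega)$, used for the scalar Signorini problem in [6, Chapter II].

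Let $I_h$ denote nodal interpolation. For each $v\in\mathcal D$,
$$I_hv\to v\ \text{ in }(H^1(\Omega))^2,\qquad I_hv\in K_h\ \text{ for all small }h.\tag{2.4}$$
The first assertion follows from the usual estimate $\|v-I_hv\|_{H^1}\le ch\|v\|_{H^2}$ for regular families [2]. For the second, let $h$ be so small that $v$ vanishes on every boundary edge meeting $S$. Then $I_hv$ vanishes on these edges too, in particular at the vertices of $\Omega$. Any other boundary edge lies in a single $E_r$, and on it $I_hv\in C_r$ by convexity.

**Theorem 2.1.** *Under (H), $u_h\to u$ in $(H^1(\Omega))^2$ as $h\to0_+$.*

*Proof.* Let $v\in\mathcal D$. For small $h$, (1.1) and (2.4) give
$$\tfrac14\|u_h-u\|^2\le\mathcal J(u_h)-\mathcal J(u)\le\mathcal J(I_hv)-\mathcal J(u).$$
The right-hand side tends to $\mathcal J(v)-\mathcal J(u)$, which can be made arbitrarily small by Lemma 2.1. ∎

## 3. THE SADDLE-POINT PROBLEM

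Put $G=\{x\in\Gamma_K\mid g(x)>0\}$ and
$$\Lambda=\{\mu\in L^2(\Gamma_K)\mid |\mu|\le1\text{ a.e. on }G,\ \mu=0\text{ a.e. on }\Gamma_K\setminus G\},$$
$$b(\mu,v)=\int_{\Gamma_K}g\mu v_t\,ds,\qquad\mathcal L(v,\mu)=\tfrac12a(v,v)-L(v)+b(\mu,v).$$
Then $\mathcal J(v)=\max_{\mu\in\Lambda}\mathcal L(v,\mu)$. A pair $(w,\lambda)\in M\times\Lambda$ is a saddle-point on $M\times\Lambda$ if
$$\mathcal L(w,\mu)\le\mathcal L(w,\lambda)\le\mathcal L(v,\lambda)\qquad\forall v\in M,\ \forall\mu\in\Lambda .$$
We call this problem $(\mathbf P)$ when $M=K$ and $(\mathbf P_h)$ when $M=K_h$. The next lemma covers both. Its existence part is the standard minimax argument (cf. [5, Chapter VI]), included for completeness.

**Lemma 3.1.** *Let $M\subset V$ be a non-empty closed convex cone. Then $\mathcal L$ has a saddle-point on $M\times\Lambda$. For every saddle-point $(w,\lambda)$, the field $w$ minimizes $\mathcal J$ on $M$, and*
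$$a(w,z)+b(\lambda,z)=L(z)\qquad\text{whenever }\pm z\in M.\tag{3.1}$$

*Proof.* The minimizer $w(\mu)$ of $\mathcal L(\cdot,\mu)$ on $M$ is the projection onto $M$, in the Hilbert space $(V,a)$, of the vector representing $L-b(\mu,\cdot)$. Hence it depends continuously on $\mu$. The function $d(\mu)=\min_M\mathcal L(\cdot,\mu)$ is an infimum of weakly continuous functions, so it attains its maximum on the weakly compact set $\Lambda$ at some $\lambda$. For $\mu\in\Lambda$ and $\mu_s=\lambda+s(\mu-\lambda)$, $0<s\le1$, we have
$$d(\lambda)\ge d(\mu_s)=\mathcal L(w(\mu_s),\lambda)+s\,b(\mu-\lambda,w(\mu_s))\ge d(\lambda)+s\,b(\mu-\lambda,w(\mu_s)).$$
Thus $b(\mu-\lambda,w(\mu_s))\le0$. Letting $s\to0$, we see that $(w(\lambda),\lambda)$ is a saddle-point.

For any saddle-point $(w,\lambda)$ and $v\in M$ we have $\mathcal J(w)=\mathcal L(w,\lambda)\le\mathcal L(v,\lambda)\le\mathcal J(v)$. If $\pm z\in M$, the whole line $w+\mathbb Rz$ lies in $M$. The derivative of $\mathcal L(\cdot,\lambda)$ along it vanishes at $w$, which is (3.1). ∎

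We shall test (3.1) with the linear space
$$Z=\{z\in\mathcal D\mid z_n=0\text{ on }\Gamma_K\}.$$

**Lemma 3.2.** *Under (H), the functions $gz_t$, $z\in Z$, are dense in $L^2(G)$.*

*Proof.* Let $f\in L^2(G)$, extended by zero, be orthogonal to all of them. Take $E_r\subset\Gamma_K$ and $\varphi\in C_0^\infty(E_r)$. Extend $\varphi$ smoothly to $\mathbb R^2$ so that it vanishes near $\partial\Omega\setminus E_r$. Then $\varphi t^r\in Z$, so $\int_{E_r}fg\varphi\,ds=0$. Hence $fg=0$ a.e. on $\Gamma_K$, that is, $f=0$. ∎

As usual, the tangential stress $T_t(u)$ is the distribution defined on each $E_r\subset\Gamma_K$ by Green's formula $\langle T_t(u),\varphi\rangle=a(u,\varphi t^r)-L(\varphi t^r)$, with $\varphi$ extended as above.

**Theorem 3.1.** *Under (H), problem $(\mathbf P)$ has exactly one solution $(u,\lambda)$. Its first component solves $(\mathcal P)$, and $g\lambda=-T_t(u)$.*

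*Proof.* Lemma 3.1 gives existence and identifies the first component. By (3.1), $b(\lambda,z)=L(z)-a(u,z)$ for all $z\in Z$. This determines $\lambda$ by Lemma 3.2, and the choice $z=\varphi t^r$ gives $g\lambda=-T_t(u)$. ∎

*Remark 3.1.* In [8] the set $G$ is written $\operatorname{supp}g$. Reading this as the closed support changes nothing if the two sets differ by a null set. Otherwise the multipliers are arbitrary on the difference, since these values do not enter $\mathcal L$. Uniqueness and convergence can then hold only on $G$, which is where we prove them.

## 4. CONVERGENCE OF THE SOLUTIONS OF $(\mathbf P_h)$

By Lemma 3.1, problem $(\mathbf P_h)$ is solvable and its first component is $u_h$. The second component need not be unique. We can now prove the theorem of Haslinger and Tvrdý, without their conditions $\overline\Gamma_K\cap\overline\Gamma_u=\overline\Gamma_K\cap\overline\Gamma_0=\emptyset$.

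**Theorem 4.1.** *Let the assumptions of Section 1, including (H), hold, and let $\{\tau_h\}$ be as in Section 2. Let $(u,\lambda)$ solve $(\mathbf P)$ and let $(u_h,\lambda_h)$ be any solutions of $(\mathbf P_h)$. Then, as $h\to0_+$,*
$$u_h\to u\ \text{ in }(H^1(\Omega))^2,\qquad\lambda_h\rightharpoonup\lambda\ \text{ weakly in }L^2(\Gamma_K).$$

*Proof.* The first assertion is Theorem 2.1. Let $z\in Z$. By (2.4), $\pm I_hz\in K_h\subset K$ for small $h$, so (3.1) holds with the test field $I_hz$ for both saddle-points. Subtracting the two equations, we obtain
$$b(\lambda_h-\lambda,z)=a(u-u_h,I_hz)+b(\lambda_h-\lambda,z-I_hz).\tag{4.1}$$
Since $|\lambda_h-\lambda|\le2$, it follows that
$$\Big|\int_G(\lambda_h-\lambda)\,gz_t\,ds\Big|\le\|u-u_h\|\,\|I_hz\|+2j(z-I_hz)\to0 .$$
The functions $\lambda_h-\lambda$ are bounded in $L^2(G)$ and vanish outside $G$, and the functions $gz_t$ are dense in $L^2(G)$ by Lemma 3.2. This proves the second assertion. ∎

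*Remark 4.1.* Weak convergence cannot be replaced by strong convergence in $L^2(\Gamma_K)$. Take $F=0$, $P=0$ and $g=1$, so that $u=0$ and $\lambda=0$. On each edge of $\tau_h$ in $\overline\Gamma_K$, let $\lambda_h=-1$ on the middle half and $\lambda_h=1$ on the two outer quarters. This function is orthogonal to the linear polynomials on every such edge, so $b(\lambda_h,\cdot)=0$ on $K_h$. Hence $(0,\lambda_h)$ solves $(\mathbf P_h)$, while $|\lambda_h-\lambda|=1$ a.e. on $\Gamma_K$.
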